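# Distributed Computing with Heterogeneous Communication Constraints: Computation Loads and Their Tradeoff for Any Number of Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a MapReduce system with $K$ nodes in which each node has its own communication budget. Shakya, Li and Chen determined the minimum *total* and minimum *worst-case* computation loads for two nodes, for some three-node cases, and for two extreme regimes of general $K$. We treat all $K$ and all budgets. Up to additive constants that depend only on $K$ (and grow at least exponentially with it), we determine the minimum total load, determine the minimum worst-case load within a factor $3-\sqrt2<1.586$, and give a closed form for the least worst-case load compatible with the minimum total load. For $K\ge4$ and pairwise distinct budgets, we obtain a necessary and sufficient condition for the two minima to be compatible when the number of files and the budgets grow proportionally. For $K=3$ we determine the entire region of computation loads exactly, for all integer parameters.

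## I. Introduction

In the MapReduce framework [1], nodes process input files locally, exchange intermediate values, and then compute their outputs. Li, Maddah-Ali, Yu and Avestimehr [2] showed that mapping each file at $r$ nodes lets coding shorten the exchange by a factor $r$, and that this is optimal.

Several works extend this result to unequal nodes. The sum of the communication loads has been studied for unequal storage [4], for a prescribed file placement [6], and for unequal function assignments [7], [8]. The related device-to-device caching problem has been studied with unequal caches [5] and with silent users [9], [10].

Shakya, Li and Chen [3] instead gave each Node $k$ a budget $L_k$ and asked how many of the $N$ files the nodes must map. They introduced the minimum total load $M^*_{\rm total}$ and the minimum worst-case load $M^*_{\rm worst}$, and found that the two can conflict. To our knowledge, their results are the best available for this model. Table I compares them with ours, where $L=\sum_kL_k$.

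**Table I.** Our results for general $K$ hold up to additive constants depending only on $K$.

| Problem | Result of [3] | This work |
|---|---|---|
| Total, $K=3$ | all $L_k$ even | exact, all parameters |
| Worst-case, $K=3$ | three regimes | exact, all parameters |
| Tradeoff, $K=3$ | a sufficient condition | exact load region |
| Total, general $K$ | $L\le\frac N{K-1}$ or $\min_k L_k\ge(K-1)\lceil\frac NK\rceil$ | all budgets |
| Worst-case, general $K$ | the same two regimes | all budgets, within $3-\sqrt2$ |
| Tradeoff, $K\ge4$ | none in those regimes | asymptotic criterion for distinct budgets |

The main contributions concern the worst-case load and the tradeoff for general $K$. They rest on three ideas. First, the necessary condition $L\ge N(N-M)/M$ for a worst-case load $M$ remains valid when every budget is truncated at $N-M$. Second, we use a placement that limits the overlap among the transmitting nodes. Third, we prove a stability result: a scheme of nearly minimum total load, linear or not, has nearly the same individual loads as a member of an explicit family.

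We also use known tools. The XOR delivery and product-form placements come from coded caching [11], [12], and the division of the work among transmitters follows [13], [14], [5]. The total-load formula for general $K$ needs only the converse of [2] and the batches of [3]; a related statement for unequal caches is [5, Theorem 4]. The idea of truncating budgets comes from [3, Lemma 2], where the truncation level is $2M$ for $K=3$. The quantities $y_{T,j}$ in our stability proof occur as message lengths in the schemes of [4], [6], which are optimal when these quantities are nonnegative. We prove that their nonnegativity is also necessary for meeting the total-load bound.

Section II gives the model, Section III the results, and Section IV examples. Sections V and VI contain the schemes, and Section VII the converse. Section VIII solves the three-node case, and Section IX treats the tradeoff. We write $[K]=\{1,\dots,K\}$, $(x)^+=\max\{x,0\}$ and $V\setminus k=V\setminus\{k\}$.

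## II. System model

We use the model of [3], with $K\ge2$ nodes, $N$ files and $Q$ output functions. Each node computes its own $Q/K$ functions.

***Map phase:*** Node $k$ is assigned $M_k$ files and computes all $Q$ intermediate values of each. The intermediate values are independent and uniform on $\mathbb F_2^B$. The $Q/K$ values of one file that a given node needs form a *symbol*. Entropy is measured in symbols, that is, in units of $QB/K$ bits.

***Shuffle phase:*** Node $k$ broadcasts a function $x_k$ of the values it has computed for the other nodes, subject to
$$H(x_k)\le L_k .$$
The budgets are nonnegative integers, ordered so that $L_1\ge\dots\ge L_K$.

***Reduce phase:*** Each node recovers its symbols of all $N$ files from the broadcasts and its local values.

The loads of a scheme are $M_{\rm total}=\sum_kM_k$ and $M_{\rm worst}=\max_kM_k$. Their minima over all schemes are $M^*_{\rm total}$ and $M^*_{\rm worst}$. For a positive integer $\kappa$, the *$\kappa$-fold system* has $\kappa N$ files and budgets $\kappa L_k$.

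For nonempty $A\subseteq[K]$, let $S_A$ be the number of files mapped by exactly the nodes in $A$. These files have *level* $|A|$. Sums over $A$ always exclude the empty set. Finally, put
$$\Delta=K2^{K-1},\qquad \varphi(r)=\frac{K-r}{r},\qquad
\psi(n,\ell)=\max_{t\in\{0,\dots,K-1\}}\Big\{(2t+1)n-\frac{t(t+1)}K(n+\ell)\Big\},$$
and $\Psi=\psi(N,L)$.

## III. Main results

### A. The case with $K=3$

Let $e_k=\lfloor L_k/2\rfloor$, $E=e_1+e_2+e_3$, $a=L_2+L_3$ and $b=L+L_3$.

**Theorem 1 ($K=3$).** *For integers $0\le M_k\le N$, put*
$$c_k=\min\{N-M_k,\ L-L_k-N+M_k\},\qquad g=2N-M_1-M_2-M_3 .$$
*A scheme with loads $(M_1,M_2,M_3)$ exists if and only if, for all $\{i,j,k\}=\{1,2,3\}$,*
$$c_k\ge0,\qquad g\le\min\Big\{E,\ e_k+c_k,\ c_i+c_j,\ \frac{c_1+c_2+c_3}2\Big\}.\tag{1}$$
*Moreover,*
$$M^*_{\rm total}=\max\Big\{N,\ \Big\lceil\frac{7N-2L}3\Big\rceil,\ 3N-2L,\ 2N-E\Big\},\tag{2}$$
$$M^*_{\rm worst}=\Big\lceil\max\Big\{\frac N3,\ N-a,\ \frac{2N-E}3,\ \frac{N-e_3}2,\ \frac{3N-a-e_1}4,\ \frac{4N-b}5,\ \frac{3N-a}5,\ \frac{5N-b}7,\ \frac{7N-2L}9\Big\}\Big\rceil.\tag{3}$$

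### B. The general case

**Theorem 2 (Total, general $K$).** *For all parameters,*
$$\Psi\le M^*_{\rm total}\le\Psi+K\Delta .$$
*If $K!$ divides $N$ and every $L_k$, then $M^*_{\rm total}=\Psi$.*

**Theorem 3 (Worst, general $K$).** *Let $M_0$ be the least real $M\in[N/K,N]$ such that*
$$\sum_{k=1}^K\min\{L_k,\ N-M\}\ \ge\ \frac{N(N-M)}M .\tag{4}$$
*Then, for all parameters,*
$$M_0\le M^*_{\rm worst}\le\min\Big\{3-\sqrt2,\ 1+\frac{L_1}N\Big\}\,M_0+\Delta .$$

The number $M_0$ exists because $M=N$ satisfies (4). The factor tends to one as $L_1/N\to0$, however unequal the budgets are. The additive terms in both theorems come from rounding and do not grow with $N$ or the budgets.

### C. Tradeoff between $M^*_{\rm total}$ and $M^*_{\rm worst}$

For $L>0$ we define a number $M^\dagger$. If $L\ge(K-1)N$, it is the least $M$ with $\sum_k\min\{M,L_k/(K-1)\}\ge N$. If $0<L<(K-1)N$, put
$$t=\Big\lfloor\frac{KN}{N+L}\Big\rfloor,\qquad U=(K-t)\Big(\frac{(t+1)(N+L)}K-N\Big),\tag{5}$$
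$$z=\max\Big\{tL_1,\ \max_{s\in[K]}\frac{(t+1)\sum_{k\le s}L_k-U}{s}\Big\},\qquad
M^\dagger=N-\frac{(t+1)L-U-z}{K-1}.\tag{6}$$

**Theorem 4 (Worst-case load at minimum total load).** *Let $L>0$. Some scheme has $M_{\rm total}\le\Psi+K\Delta$ and $M_{\rm worst}\le M^\dagger+\Delta$. Conversely, there is a constant $C_K>0$, depending only on $K$, such that every scheme satisfies*
$$M_{\rm worst}\ge M^\dagger-C_K\,(M_{\rm total}-\Psi).$$

This identifies the budgets for which heterogeneity costs nothing asymptotically.

**Corollary 1.** *Let $0<L<(K-1)N$. If*
$$-\frac U{K(t+1)}\le L_k-\frac LK\le\frac{L-U}{Kt}\quad\text{for all }k,\tag{7}$$
*then $\Psi/K\le M^*_{\rm worst}\le\Psi/K+\Delta$. Otherwise there is $\eta>0$ such that every $\kappa$-fold system has $M^*_{\rm worst}\ge\kappa(\Psi/K+\eta)$.*

The cut-set bound of [3, Lemma 3], recovered in Section VII, gives
$$M^*_{\rm worst}\ge M_{\rm cut}:=\max_{s\in[K]}\Big\{\frac Ns-\frac1{s^2}\sum_{k>s}L_k\Big\}.$$

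**Theorem 5 ($M^*_{\rm total}$ vs. $M^*_{\rm worst}$).** *Let $K\ge4$ and let the budgets be pairwise distinct.*

*(a) If $M^\dagger\le\max\{\Psi/K,M_{\rm cut}\}$, then one scheme has both $M_{\rm total}\le M^*_{\rm total}+K\Delta$ and $M_{\rm worst}\le M^*_{\rm worst}+\Delta$.*

*(b) Otherwise there is $\eta>0$ such that, for all large $\kappa$, every scheme of minimum total load in the $\kappa$-fold system exceeds the minimum worst-case load of that system by at least $\eta\kappa$.*

Our last result approximates the whole tradeoff curve. For $M\ge N/K$, let
$$\Phi(M)=\min\Big\{\sum_k\psi(n_k,L_k):\ 0\le n_k\le M,\ \sum_kn_k=N\Big\},$$
where the $n_k$ are real. This is a linear program with $O(K^2)$ constraints.

**Theorem 6 (Tradeoff curve).** *Let $N/K\le M\le N$. Every scheme with $M_{\rm worst}\le M$ has $M_{\rm total}\ge\Phi(M)$. Some scheme has*
$$M_{\rm total}\le\Phi(M)+K\Delta,\qquad M_{\rm worst}\le M+\frac{\Phi(M)-N}{K-1}+\Delta .$$

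If $M\ge M^*_{\rm worst}$, then $\Phi(M)\le KM$, so the last bound is at most $2M+\Delta$.

## IV. Examples

### A. Three nodes

Take $N=100$ and budgets $(50,50,0)$. Lemmas 1 and 2 of [3] give $M^*_{\rm worst}\ge56$, while (3) gives the true value $60$.

An optimal placement is $S_1=S_2=10$, $S_{13}=S_{23}=30$ and $S_{12}=20$. Nodes 1 and 2 each spend 20 symbols on their exclusive files and 30 symbols on the files they share with Node 3. Node 1 XORs the remaining 20 symbols needed by Node 3 onto the latter transmission. Here $M_0=50$, so the ratio $M^*_{\rm worst}/M_0$ equals $6/5$ at every scale.

The last term of (2) can matter for odd budgets. For $N=4$ and budgets $(3,3,3)$ it equals 5, and the other terms are at most 4.

### B. Four nodes

Take $N=720$ and $L=480$. Then $t=2$, $U=360$ and $\Psi/K=450$, and (7) reads $90\le L_k\le135$. Theorem 5 classifies the following systems.

| Budgets | $M^\dagger$ | $M_{\rm cut}$ | Asymptotic tradeoff |
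|---|---|---|---|
| $(132,126,114,108)$ | 450 | 372 | no |
| $(192,144,96,48)$ | 488 | 432 | yes |
| $(360,60,40,20)$ | 600 | 600 | no |

## V. Achievability for the $K$-node system: The total computation load

### A. Plans and rounding

A *plan* is a family of reals $p_{j,A}\ge0$, indexed by $j\in A\subseteq[K]$. The entry $p_{j,A}$ is the amount of files mapped by $A$ and *owned* by Node $j$, which delivers their symbols. The *mass* of the plan is the sum of its entries. The *load* of Node $k$ is $\sum_{j}\sum_{A\ni j,k}p_{j,A}$, and the *cost* of Node $j$ is
$$\sum_{T\ni j,\ |T|\ge2}\ \max_{k\in T\setminus j}p_{j,T\setminus k}.\tag{8}$$
When plans are added, loads add and costs are subadditive.

**Lemma 1.** *Suppose a plan has mass $N$ and cost at most $L_j$ at each Node $j$. Then there is a scheme in which each $M_k$ exceeds the planned load by at most $\Delta$. If the entries are integers, there is no excess.*

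*Proof.* Assign $\lfloor p_{j,A}\rfloor$ files to the class $(j,A)$. There are $\Delta$ classes, so fewer than $\Delta$ files remain. Map these at all nodes.

For each $T\ni j$ with $|T|\ge2$, Node $j$ broadcasts the XOR, over $k\in T\setminus j$, of the strings of Node $k$'s symbols in the classes $(j,T\setminus k)$. Shorter strings are padded with zeros. Each Node $k\in T\setminus j$ knows all these strings except its own, and so decodes it. Thus Node $k\notin A$ obtains its symbols of class $(j,A)$ from $T=A\cup\{k\}$. Node $j$ sends at most (8) symbols. ∎

For nonempty $R\subseteq[K]\setminus j$ and $0\le i\le|R|$, the *pattern* $(j,R,i)$ is the plan of mass one, owned by $j$, that is uniform on the sets $([K]\setminus R)\cup I$ with $I\subseteq R$ and $|I|=i$. Nodes in $R$ have load $i/|R|$, and the others have load 1. The cost of Node $j$ is
$$\binom{|R|}{i+1}\Big/\binom{|R|}i=\frac{|R|-i}{i+1}.$$
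The *level-$r$ pattern* of Node $j$ is $(j,[K]\setminus j,r-1)$. It is a normalized batch of [3] and has cost $\varphi(r)$.

### B. Plans for Theorems 2 and 6

Consider amounts $\omega_r\ge0$ at the levels $r\in[K]$, with $\sum_r\omega_r=n$ and $\sum_r\omega_r\varphi(r)=c$. Since $\sum_r\omega_r/r=(n+c)/K$, for every integer $t\ge0$ we have
$$\sum_rr\omega_r-\Big[(2t+1)n-\frac{t(t+1)}K(n+\ell)\Big]
=\sum_r\omega_r\frac{(r-t)(r-t-1)}r+\frac{t(t+1)}K(\ell-c).\tag{9}$$
In particular,
$$c\le\ell\ \Longrightarrow\ \sum_rr\omega_r\ge\psi(n,\ell).\tag{10}$$

Equality is attainable for all $n,\ell\ge0$. If $\ell\ge(K-1)n$, use level 1 only and take $t=0$. Otherwise choose $t\in[K-1]$ with $t\le Kn/(n+\ell)\le t+1$, and put
$$\omega_t=t\Big(\frac{(t+1)(n+\ell)}K-n\Big),\qquad\omega_{t+1}=n-\omega_t.\tag{11}$$
These amounts are nonnegative and give $c=\ell$, so the right side of (9) vanishes.

Using its level patterns in these amounts, Node $j$ can own mass $n_j$ at cost at most $L_j$. This puts load $n_j$ on Node $j$ and load $(\psi(n_j,L_j)-n_j)/(K-1)$ on every other node. Adding these plans for a minimizer in $\Phi(M)$ and applying Lemma 1 proves the achievability part of Theorem 6.

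For $L>0$, the choice $n_j=NL_j/L$ has total load $\Psi$, because $\psi$ is homogeneous. For $L=0$, mapping every file everywhere gives $KN=\Psi$. This proves the upper bound of Theorem 2.

### C. Plans for Theorem 4

If $L\ge(K-1)N$, let Node $k$ own mass $\min\{M^\dagger,L_k/(K-1)\}$ at level 1. The total load is $N=\Psi$, and the largest load is $M^\dagger$.

Now let $0<L<(K-1)N$, with $t$ and $U$ as in (5). For $(n,\ell)=(N,L)$, the amounts (11) satisfy $\omega_t\varphi(t)=U$ and $\omega_{t+1}\varphi(t+1)=L-U$. Hence $0\le U\le L$. Call $u\in\mathbb R^K$ *admissible* if
$$0\le u_k\le L_k\ \text{ for all }k,\qquad\sum_ku_k=U .$$
Given such a $u$, let Node $k$ spend $u_k$ of its budget on its level-$t$ pattern and $L_k-u_k$ on its level-$(t+1)$ pattern. If $t=K-1$, then $u_k=L_k$, and the remaining mass is mapped everywhere. The plan has mass $N$ and total load $\Psi$.

A node misses a fraction $r\varphi(r)/(K-1)$ of another node's level-$r$ pattern. Its load $M_k(u)$ is therefore given by
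$$N-M_k(u)=\frac{t\sum_{j\ne k}u_j+(t+1)\sum_{j\ne k}(L_j-u_j)}{K-1}
=\frac{(t+1)L-U-\big[(t+1)L_k-u_k\big]}{K-1}.\tag{12}$$
An admissible $u$ with $(t+1)L_k-u_k\le\zeta$ for all $k$ exists exactly when
$$\zeta\ge tL_1\quad\text{and}\quad\sum_k\big((t+1)L_k-\zeta\big)^+\le U .$$
The least such $\zeta$ is $z$. Consequently
$$\min_{u\text{ admissible}}\ \max_kM_k(u)=M^\dagger.\tag{13}$$
Lemma 1 now gives the achievability part of Theorem 4.

Suppose finally that $K!$ divides $N$ and all $L_k$. If $0<L<(K-1)N$, then $(K-1)!$ divides $U$, so some admissible $u$ consists of multiples of $(K-1)!$. The plan entries below level $K$ are $u_k/\binom{K-1}t$ and $(L_k-u_k)/\binom{K-1}{t+1}$, which are integers. Any mass at level $K$ is then an integer, and we give it to one owner. If $L\ge(K-1)N$, use level 1 with integer masses $n_k\le L_k/(K-1)$ summing to $N$. In both cases Lemma 1 achieves $\Psi$ exactly.

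## VI. Achievability for the $K$-node system: The worst-case computation load

A node that owns many files has little room for the files of other owners. The following plan gives a chosen set $X$ of nodes a smaller share.

**Lemma 2.** *Let $X\subseteq[K]\setminus j$, $d=|X|\ge0$ and $\theta>0$. There is a plan of mass one, owned by $j$, with cost at most*
$$\theta+\frac{d(d-1)}{2(\theta+d)},$$
*in which each node in $X$ has load $1/(\theta+d)$ and each node outside $X\cup\{j\}$ has load $1/(\theta+1)$.*

*Proof.* Let $D=(1+d/\theta)(1+1/\theta)^{K-1-d}$. For $A\ni j$, put $p_{j,A}=\theta^{1-|A|}/D$ if $|A\cap X|\le1$, and $p_{j,A}=0$ otherwise. The mass and the loads follow from the product form of $D$.

The term of (8) indexed by $T$ vanishes if $|T\cap X|>2$, and is otherwise at most $\theta^{2-|T|}/D$. The cost is thus at most
$$\frac\theta D\Big(1+\frac d\theta+\binom d2\frac1{\theta^2}\Big)\Big(1+\frac1\theta\Big)^{K-1-d}
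=\theta+\frac{d(d-1)}{2(\theta+d)}.\qquad∎$$

We now prove the upper bounds of Theorem 3. They are trivial if $M_0=N$. Otherwise put
$$m=\frac{M_0}N,\qquad\rho=\frac1m-1\in(0,K-1],\qquad
\alpha_k=\frac{\min\{L_k,N-M_0\}}{\sum_i\min\{L_i,N-M_0\}}.$$
By (4), the last denominator is at least $N\rho$. Hence
$$\sum_k\alpha_k=1,\qquad 0\le\alpha_k\le m,\qquad N\alpha_k\rho\le L_k.\tag{14}$$

### A. The factor $1+L_1/N$

Let each Node $j$ own mass $N\alpha_j$ of the plan in Lemma 2 with $X=\emptyset$ and $\theta=\rho$. The budgets are respected by (14). The load of Node $k$ is
$$N\big(\alpha_k+(1-\alpha_k)m\big)=M_0+N\alpha_k\rho m\le M_0(1+L_1/N).$$
Lemma 1 gives the claimed bound.

### B. The factor $3-\sqrt2$

Let $\gamma=2-\sqrt2$, so that $1/\gamma+\gamma/2=2$. If $\rho\le\gamma$, then $N\le(1+\gamma)M_0$, and we map every file everywhere. Otherwise put
$$d=\lceil\rho\rceil,\qquad\theta=\max\Big\{\frac\rho\gamma-d,\ \frac{\rho+1}{1+\gamma}-1\Big\}>0 .$$

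We first check that the cost in Lemma 2 is at most $\rho$. Since $\theta+d\ge\rho/\gamma$ and $d-1\le\rho$, the cost is at most $\theta+d\gamma/2$. If $\theta$ equals the first term of the maximum, then $d\ge\rho$ gives
$$\theta+\frac{d\gamma}2\le\rho\Big(\frac1\gamma-1+\frac\gamma2\Big)=\rho .$$
If $\theta$ equals the second term, then $d\le\rho+1$ and $0<\gamma<1$ give
$$\theta+\frac{d\gamma}2\le(\rho+1)\Big(\frac1{1+\gamma}+\frac\gamma2\Big)-1\le\rho .$$

Next let $\beta$ be a vertex of the polytope $\{\beta\in[0,m]^K:\sum_k\beta_k=1\}$. At most one coordinate of $\beta$ lies in $(0,m)$, so its support $Y$ has $\lceil1/m\rceil=d+1$ elements. Let each $j\in Y$ own mass $N\beta_j$ of the plan in Lemma 2 with $X=Y\setminus j$. Its cost is at most $N\beta_j\rho$.

Since $\theta+d\ge1$, a node $k\in Y$ has load
$$N\Big(\beta_k+\frac{1-\beta_k}{\theta+d}\Big)\le N\Big(m+\frac{1-m}{\theta+d}\Big)=M_0\Big(1+\frac\rho{\theta+d}\Big)\le(1+\gamma)M_0 .$$
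A node outside $Y$ has load
$$\frac N{\theta+1}=M_0\,\frac{\rho+1}{\theta+1}\le(1+\gamma)M_0 .$$

By (14), $\alpha$ is a convex combination of such vertices. The same combination of their plans has costs at most $N\alpha_j\rho\le L_j$ and loads at most $(3-\sqrt2)M_0$. Lemma 1 completes the proof.

## VII. Converse

Fix any scheme. For $k\notin A$, the *block* $W_{k,A}$ consists of Node $k$'s symbols of the $S_A$ files mapped by exactly $A$. For a collection $\mathcal D$ of blocks, let $\overline{\mathcal D}$ denote all symbols outside $\mathcal D$, and put
$$h(\mathcal D)=H(x_1,\dots,x_K\mid\overline{\mathcal D}),\qquad h_j(\mathcal D)=H(x_j\mid\overline{\mathcal D}).$$
These functions have three properties.

- **(P1)** They are nondecreasing in $\mathcal D$, and satisfy $h\le\sum_jh_j$ and $h_j\le L_j$. If Node $j$ maps no file occurring in $\mathcal D$, then $h_j(\mathcal D)=0$.
- **(P2)** $h_j(\mathcal D\cup\mathcal E)\le h_j(\mathcal D)+h_j(\mathcal E)$.
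- **(P3)** Let $\mathcal D$ and $\mathcal E$ be disjoint, and suppose that no node needing a block of $\mathcal E$ maps a file occurring in $\mathcal D\cup\mathcal E$. Then $h(\mathcal D\cup\mathcal E)=H(\mathcal E)+h(\mathcal D)$.

Property (P1) is immediate. For (P2) we may assume that the collections are disjoint. With $\mathcal O=\overline{\mathcal D\cup\mathcal E}$,
$$h_j(\mathcal D\cup\mathcal E)=I(x_j;\mathcal D\mid\mathcal O)+h_j(\mathcal E),$$
and independence of the symbols gives $I(x_j;\mathcal D\mid\mathcal O)\le I(x_j;\mathcal D\mid\mathcal O,\mathcal E)=h_j(\mathcal D)$. In (P3), $\mathcal O$ contains all local values of the nodes that need $\mathcal E$. The broadcasts and $\mathcal O$ therefore determine $\mathcal E$, and the chain rule gives the claim.

For $V\subseteq[K]$, define
$$\mathcal G_V=\{W_{k,A}:A\cup\{k\}\subseteq V\},\qquad N(V)=\sum_{A\subseteq V}S_A,\qquad F(V)=\sum_{A\subseteq V}S_A\frac{|V|-|A|}{|A|},$$
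and $\varepsilon(V)=h(\mathcal G_V)-F(V)$. The next lemma is the induction of [2, Lemma 1] with its slack terms retained.

**Lemma 3.** *For $k\in V$,*
$$h(\mathcal G_V)\ge h_k(\mathcal G_V)+h(\mathcal G_{V\setminus k})+N(V\setminus k).\tag{15}$$
*Moreover, $\varepsilon(V)\ge0$ for all $V$, and for $|V|\ge2$,*
$$\sum_{k\in V}\varepsilon(V\setminus k)\le(|V|-1)\,\varepsilon(V).\tag{16}$$

*Proof.* Let $\mathcal D=\mathcal G_{V\setminus k}\cup\{W_{k,A}:A\subseteq V\setminus k\}$. Then $\overline{\mathcal D}$ contains $\overline{\mathcal G_V}$ and determines $x_k$. Hence
$$h(\mathcal G_V)-h_k(\mathcal G_V)=H(x_1,\dots,x_K\mid x_k,\overline{\mathcal G_V})\ge h(\mathcal D),$$
and (P3) gives (15).

Sum (15) over $k\in V$. By (P1), $\sum_{k\in V}h_k(\mathcal G_V)\ge h(\mathcal G_V)$. Also
$$\sum_{k\in V}\big(F(V\setminus k)+N(V\setminus k)\big)=\sum_{k\in V}\ \sum_{A\subseteq V\setminus k}S_A\frac{|V|-1}{|A|}=(|V|-1)F(V).$$
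This proves (16). Since $\varepsilon(V)=0$ for $|V|\le1$, nonnegativity follows by induction. ∎

**Lemma 4 (Subset bound).** *For every $V\subseteq[K]$,*
$$\sum_{j\in V}L_j\ \ge\ (K-|V|)N(V)+F(V)\ \ge\ \sum_{A\subseteq V}S_A\,\varphi(|A|).\tag{17}$$

*Proof.* Let $\mathcal E=\{W_{k,A}:k\notin V,\ A\subseteq V\}$. By (P1) and (P3),
$$\sum_{j\in V}L_j\ge h(\mathcal G_V\cup\mathcal E)=(K-|V|)N(V)+h(\mathcal G_V).$$
Now apply Lemma 3. The second inequality holds term by term, since $K-|V|\ge(K-|V|)/|A|$. ∎

For $K=3$, the cases $|V|=1$ and $|V|=2$ correspond to [4, Lemma 2] and [3, Lemma 4]. Taking $V=\{s+1,\dots,K\}$, dropping $F(V)$ and using $N(V)\ge N-sM_{\rm worst}$ gives $M_{\rm worst}\ge M_{\rm cut}$.

### A. Converse proof of Theorem 2

Take $V=[K]$ in (17), and apply (10) to the numbers of files at each level. This gives $M_{\rm total}\ge\Psi$.

### B. Converse proof of Theorem 3

Let $M=M_{\rm worst}\in[N/K,N]$. We show that $M$ satisfies (4). Let $V=\{k:L_k<N-M\}$ and $s=K-|V|$. The left side of (4) equals $s(N-M)+\sum_{j\in V}L_j$, so we are done if $sM\ge N$.

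Otherwise $n:=N(V)\ge N-sM>0$. Since $\sum_{A\subseteq V}|A|S_A\le|V|M$, Lemma 4 and the Cauchy–Schwarz inequality give
$$\sum_{j\in V}L_j\ge(s-1)n+|V|\sum_{A\subseteq V}\frac{S_A}{|A|}\ge(s-1)n+\frac{n^2}M .$$
For $s\ge1$ the right side increases with $n$, and for $s=0$ we have $n=N$. In both cases we may substitute $n=N-sM$, which yields
$$\sum_{j\in V}L_j\ge\frac{(N-sM)(N-M)}M .$$
Adding $s(N-M)$ gives (4).

### C. Converse proof of Theorem 6

Give each $A\ne[K]$ a demand $S_A\varphi(|A|)$, which may be served by the nodes $j\in A$ from their supplies $L_j$. By (17), the total demand of any family of sets is at most the total supply of its union. By the max-flow min-cut theorem, all demands can be met.

Divide the flows into $A$ by $\varphi(|A|)$, and split $S_{[K]}$ arbitrarily. We obtain numbers $q_{j,A}\ge0$ with
$$\sum_{j\in A}q_{j,A}=S_A,\qquad\sum_{A\ni j}q_{j,A}\,\varphi(|A|)\le L_j .$$
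Put $n_j=\sum_{A\ni j}q_{j,A}$. Then $n_j\le M_j\le M$ and $\sum_jn_j=N$. Applying (10) for each $j$,
$$M_{\rm total}=\sum_j\sum_{A\ni j}|A|\,q_{j,A}\ge\sum_j\psi(n_j,L_j)\ge\Phi(M).$$

## VIII. The three-node system: Proof of Theorem 1

Throughout this section $\{i,j,k\}=\{1,2,3\}$. A placement admits a scheme if and only if, for all such indices,
$$2S_k\le L_k,\qquad S_{ij}\le(L_i-2S_i)+(L_j-2S_j).\tag{18}$$
Necessity is Lemma 4 with $|V|=1,2$. For sufficiency, let Node $k$ own its $S_k$ exclusive files. Split the $S_{ij}$ files between the owners $i$ and $j$ in integer shares of at most $L_i-2S_i$ and $L_j-2S_j$. The cost (8) of Node $i$ is $2S_i$ plus the larger of its two shares, so Lemma 1 applies with no excess.

### A. The load region

Given the loads and $S_1,S_2,S_3$, the other counts are
$$S_{ij}=N-M_k-S_i-S_j,\qquad S_{123}=S_1+S_2+S_3-g .$$
So the loads are achievable exactly when there are integers $S_k\in[0,e_k]$ with $S_i+S_j\le c_k$ and $\sum_kS_k\ge g$.

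Decreasing the $S_k$ if necessary, we may require their sum to be $G=(g)^+$. The constraints then read $(G-c_k)^+\le S_k\le e_k$. They have an integer solution exactly when
$$G-c_k\le e_k\ \text{ for all }k,\qquad\sum_k(G-c_k)^+\le G\le E .$$
The condition on the sum says that $\sum_{k\in J}(G-c_k)\le G$ for every nonempty $J\subseteq\{1,2,3\}$. That is, $c_k\ge0$, $G\le c_i+c_j$ and $2G\le c_1+c_2+c_3$. When all $c_k\ge0$, every upper bound on $G$ is nonnegative, so $G$ may be replaced by $g$. This proves (1).

### B. The total load

By (18), $\sigma=S_1+S_2+S_3$ can be any integer in $[0,\min\{E,N\}]$. The largest possible number of level-2 files is then $\min\{N-\sigma,\ 2L-4\sigma\}$. The least total load for this $\sigma$ is
$$\max\{2N-\sigma,\ 3N-2L+2\sigma\}.$$
Hence, for an integer $\tau$, a total load of at most $\tau$ is achievable exactly when
$$\max\{0,\ 2N-\tau\}\le\min\{E,\ N,\ (\tau-3N+2L)/2\}.$$
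This gives (2).

### C. The worst-case load

Giving a node extra files preserves feasibility. Thus $M^*_{\rm worst}$ is the least integer $M$ for which $(M,M,M)$ satisfies (1). Now $g=2N-3M$ and $c_1\le c_2\le c_3$. Expanding the minima in the $c_k$ gives the following conditions.

| Constraint | Equivalent conditions on $M\in[0,N]$ |
|---|---|
| $c_1\ge0$ | $M\ge N-a$ |
| $g\le E$ | $3M\ge2N-E$ |
| $g\le e_k+c_k$ for all $k$ | $2M\ge N-e_3$, $\ 4M\ge3N-a-e_1$ |
| $g\le c_1+c_2$ | $3M\ge2N-a$, $\ 5M\ge4N-b$ |
| $2g\le c_1+c_2+c_3$ | $3M\ge N$, $\ 5M\ge3N-a$, $\ 7M\ge5N-b$, $\ 9M\ge7N-2L$ |

The condition $3M\ge2N-a$ follows by adding $M\ge N-a$ and $5M\ge3N-a$. The other nine give (3).

## IX. Proof of the tradeoff between $M^*_{\rm total}$ and $M^*_{\rm worst}$

### A. Converse proof of Theorem 4

Fix a scheme and let $\delta=M_{\rm total}-\Psi\ge0$. Below, $O(\delta)$ denotes a quantity whose absolute value is at most $\delta$ times a constant depending only on $K$.

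Suppose first that $L\ge(K-1)N$. Then $\Psi=N$, so at least $N-\delta$ files have level 1. Let $\Gamma(M)=\sum_k\min\{M,L_k/(K-1)\}$. Lemma 4 gives $S_k\le L_k/(K-1)$, so $\Gamma(M_{\rm worst})\ge N-\delta$. The function $\Gamma$ has slope at least one below $M^\dagger$, and $\Gamma(M^\dagger)=N$. Hence $M_{\rm worst}\ge M^\dagger-\delta$.

In the remaining case, the converse follows from (13) and the next lemma.

**Lemma 5 (Stability).** *If $0<L<(K-1)N$, there is an admissible $u$ such that $M_k=M_k(u)+O(\delta)$ for all $k$.*

*Proof.* **Step 1: The slack terms are small.** Let $t$ be as in (5). By Section V-B, it attains the maximum in $\psi(N,L)$. Apply (9) to the level counts of the scheme, with $c=F([K])\le L$. The left side is $\delta$, and all terms on the right are nonnegative.

So only $O(\delta)$ files have a level other than $t$ or $t+1$, and $L-F([K])=O(\delta)$. Since $\varepsilon([K])\le L-F([K])$, repeated use of (16) gives $\varepsilon(V)=O(\delta)$ for every $V$.

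**Step 2: The placement determines the entropies.** For $j\in T$ with $|T|\ge2$, and for $j\in V$, define
$$y_{T,j}=\frac1{|T|-1}\sum_{k\in T}S_{T\setminus k}-S_{T\setminus j},\qquad f_j(V)=\sum_{T:\ j\in T\subseteq V,\ |T|\ge2}y_{T,j}.$$
For $k\in T$, direct summation gives
$$\sum_{j\in T}y_{T,j}=\frac1{|T|-1}\sum_{i\in T}S_{T\setminus i},\qquad\sum_{j\in T\setminus k}y_{T,j}=S_{T\setminus k}.\tag{19}$$
Summing over $T\subseteq V$, we obtain for $k\in V$
$$\sum_{j\in V}f_j(V)=F(V),\qquad\sum_{j\in V\setminus k}f_j(V)=F(V\setminus k)+N(V\setminus k).\tag{20}$$
By Lemma 3 and (20), $h_k(\mathcal G_V)\le f_k(V)+\varepsilon(V)$. On the other hand, $\sum_{k\in V}h_k(\mathcal G_V)\ge F(V)=\sum_{k\in V}f_k(V)$. Therefore
$$h_k(\mathcal G_V)=f_k(V)+O(\delta)\qquad(k\in V).\tag{21}$$
Since $L_k\ge h_k(\mathcal G_{[K]})$ and $L=F([K])+O(\delta)$, it follows that
$$L_k=f_k([K])+O(\delta).\tag{22}$$

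**Step 3: The negative part of every $y_{T,j}$ is $O(\delta)$.** By Step 1, $y_{T,j}=O(\delta)$ unless $|T|\in\{t+1,t+2\}$. If $|T|=t+1$, then (21) gives
$$y_{T,j}=h_j(\mathcal G_T)+O(\delta),\tag{23}$$
and entropy is nonnegative.

Now let $|T|=t+2$ and $j\in T$. Choose $k\in T\setminus j$, and put
$$\mathcal D=\mathcal G_{T\setminus k}\cup\{W_{k,A}:A\subsetneq T\setminus k\}.$$
By (P1), (P3), Lemma 3, (19) and (20),
$$\sum_{i\in T\setminus k}h_i(\mathcal D)\ge h(\mathcal D)\ge F(T\setminus k)+N(T\setminus k)-S_{T\setminus k}=\sum_{i\in T\setminus k}\big(f_i(T)-y_{T,i}\big).\tag{24}$$
Every block of $\mathcal D$ lies in $\mathcal G_{T\setminus l}$ for some $l\in T$, and $h_i(\mathcal G_{T\setminus i})=0$. So for $i\in T\setminus\{j,k\}$, (P2) and (23) give
$$h_i(\mathcal D)\le\sum_{l\in T\setminus i}y_{T\setminus l,\,i}+O(\delta)=f_i(T)-y_{T,i}+O(\delta).$$
For $i=j$ we use instead $h_j(\mathcal D)\le h_j(\mathcal G_T)=f_j(T)+O(\delta)$. Substituting these bounds into (24) and cancelling leaves $-y_{T,j}\le O(\delta)$.

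**Step 4: Construction of $u$.** Put
$$u'_k=\sum_{T\ni k,\ |T|=t+1}y_{T,k},\qquad u''_k=\sum_{T\ni k,\ |T|=t+2}y_{T,k}.$$
Both have negative part $O(\delta)$, and $u'_k+u''_k=L_k+O(\delta)$ by (22).

By (19), $\sum_ku'_k$ is $\varphi(t)$ times the number of level-$t$ files. By Step 1, that number is $(t+1)N-\Psi+O(\delta)=U/\varphi(t)+O(\delta)$. Hence $\sum_ku'_k=U+O(\delta)$.

Clip each $u'_k$ to $[0,L_k]$. Then move the coordinates in one direction, within these intervals, until their sum is $U$. This is possible because $0\le U\le L$, and it gives an admissible $u=u'+O(\delta)$.

Let $D_k$ be the number of level-$t$ files not mapped by Node $k$. Separating the sets $T$ that contain $k$ from those that do not, (19) gives
$$\sum_{j\ne k}u'_j=D_k+\frac{K-1-t}t\,D_k=\frac{K-1}t\,D_k .$$
The same identity holds for $u''$ at level $t+1$, with both sides zero if $t+1=K$. Thus
$$N-M_k=\frac{t\sum_{j\ne k}u'_j+(t+1)\sum_{j\ne k}u''_j}{K-1}+O(\delta).$$
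Comparison with (12) completes the proof. ∎

### B. Proof of Corollary 1

By (12), the loads $M_k(u)$ are all equal exactly when $u_k=(t+1)(L_k-L/K)+U/K$ for all $k$. This vector is admissible exactly when (7) holds. In that case $M^\dagger=\Psi/K$, and Theorems 2 and 4 give the first claim.

Otherwise $M^\dagger>\Psi/K$. Substituting $M_{\rm total}\le KM_{\rm worst}$ in Theorem 4 gives
$$M_{\rm worst}-\frac\Psi K\ge\frac{M^\dagger-\Psi/K}{1+KC_K}.$$
Both $M^\dagger$ and $\Psi$ scale linearly with $\kappa$, which gives the second claim.

### C. Proof of Theorem 5

Part (a) follows from Theorems 2 and 4, because $M^*_{\rm worst}\ge\max\{\Psi/K,M_{\rm cut}\}$.

For part (b), consider the linear program that combines all patterns $(j,R,i)$ in nonnegative amounts of total mass $N$, keeps the summed cost of each node within its budget, and minimizes the largest load. Let $w$ be its value. The plan of Section V-C with largest load $M^\dagger$ is feasible, so $w\le M^\dagger$.

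**Lemma 6.** *If $K\ge4$, the budgets are pairwise distinct and $w=M^\dagger$, then $M^\dagger\le\max\{\Psi/K,M_{\rm cut}\}$.*

Under the hypothesis of (b), the lemma gives $w<M^\dagger$. In the $\kappa$-fold system, $M^*_{\rm worst}\le\kappa w+\Delta$ by Lemma 1. By Theorems 2 and 4, every scheme of minimum total load has $M_{\rm worst}\ge\kappa M^\dagger-C_KK\Delta$. So (b) holds with $\eta=(M^\dagger-w)/2$.

*Proof of Lemma 6.* Linear programming duality gives $\mu_k,\lambda_k\ge0$ and $\nu$ with
$$\sum_k\mu_k=1,\qquad M^\dagger=\nu N-\sum_k\lambda_kL_k,$$
such that every pattern has *price* at least $\nu$. Here the price of a pattern owned by $j$ is its $\mu$-weighted load plus $\lambda_j$ times its cost. Since $M^\dagger>0$, we have $\nu>0$. Let $P=\{k:\mu_k>0\}$ and $Z=[K]\setminus P$.

The plan of Section V-C is an optimal solution. By complementary slackness, every pattern it uses has price $\nu$, and every node of $P$ has load $M^\dagger$ in it.

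If $Z=\emptyset$, then $M^\dagger=\Psi/K$. If $P=\{j\}$, then for $i\ne j$ the patterns $(i,\{j\},0)$ and $(i,\{j\},1)$ give $\lambda_i\ge\nu$ and $1\ge\nu$. Hence $0<M^\dagger\le\nu(N-L+L_j)\le M_{\rm cut}$. From now on assume $|P|\ge2$ and $Z\ne\emptyset$.

**Case 1: $L\ge(K-1)N$.** Suppose $|Z|\ge2$. Since the budgets are distinct, some $j\in Z$ has $L_j>0$ and therefore uses its level-1 pattern. Thus $\lambda_j(K-1)=\nu$. The pattern $(j,P,0)$ then has price $\lambda_j|P|<\nu$, which is impossible.

So $Z=\{j\}$, and all other nodes have load $M^\dagger$. If Node $j$ also has load $M^\dagger$, then $M^\dagger=\Psi/K$. Otherwise its load is $L_j/(K-1)$, and
$$M^\dagger=\frac N{K-1}-\frac{L_j}{(K-1)^2}\le M_{\rm cut}.$$

**Case 2: $L<(K-1)N$.** If $t=K-1$, then $u_k=L_k$ in (12), so $M^\dagger=N-L+L_1\le M_{\rm cut}$. Assume $t\le K-2$. We derive a contradiction.

Each $j\in P$ satisfies $(t+1)L_j-u_j=z>0$. So $L_j>0$, and Node $j$ uses at least one of the levels $t,t+1$. We claim that it uses exactly one level $r_j$, and that $r_j\in\{1,K-1\}$ if $|Z|\ge2$.

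If $\lambda_j=0$, its level-$r$ pattern has price $\mu_j+(1-\mu_j)(r-1)/(K-1)$. This strictly increases with $r$, because $\mu_j<1$. So only level 1 can be used.

If $\lambda_j>0$, put $R=P\setminus j$. The pattern $(j,R,i)$ has price
$$\pi(i)=\mu_j+(1-\mu_j)\frac i{|R|}+\lambda_j\frac{|R|-i}{i+1}\ \ge\ \nu .$$
Since $\pi$ is strictly convex, equality holds for at most two integers $i$. Suppose Node $j$ uses level $r\le K-1$. Let $I$ be the number of elements of $R$ in a uniformly random $(r-1)$-subset of $[K]\setminus j=R\cup Z$. Then $\mathbb E[I]/|R|=(r-1)/(K-1)$, and Vandermonde's identity gives
$$\mathbb E\,\frac{|R|-I}{I+1}=\frac{\sum_{i\ge0}\binom{|R|}{i+1}\binom{|Z|}{r-1-i}}{\binom{K-1}{r-1}}=\varphi(r)-\frac{\binom{|Z|}r}{\binom{K-1}{r-1}}.$$
The level-$r$ pattern has price $\nu$, so
$$\nu\le\mathbb E\,\pi(I)=\nu-\lambda_j\binom{|Z|}r\Big/\binom{K-1}{r-1}.$$
Hence $r>|Z|$, and $\pi=\nu$ on the whole support of $I$. This support consists of $1+\min\{|Z|,K-r\}\ge2$ consecutive integers starting at $r-1-|Z|$. It must therefore be exactly the two-point set on which $\pi=\nu$. This determines $r$ and forces $\min\{|Z|,K-r\}=1$, which proves the claim.

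By the claim, $z=r_jL_j$ for every $j\in P$. The budgets are distinct, so the levels $r_j$ are distinct. Thus $|P|=2$, and the two levels are $t$ and $t+1$. But then $|Z|=K-2\ge2$, so $\{t,t+1\}=\{1,K-1\}$. This contradicts $K\ge4$. ∎

## X. Conclusion

We solved the three-node problem of [3] exactly. For general $K$, up to additive constants depending on $K$, we determined the minimum total load and the least worst-case load compatible with it, and bounded the minimum worst-case load within a factor $3-\sqrt2$. For $K\ge4$ and distinct budgets, the two minima are asymptotically compatible exactly when $M^\dagger$ meets the average-load bound or the cut-set bound.

For $K\ge4$, three questions remain open: the exact value of $M^*_{\rm worst}$ for arbitrary budgets, the compatibility criterion when budgets coincide, and the behavior when $N$ is too small for the rounding terms to be negligible.

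## References

[1] J. Dean and S. Ghemawat, "MapReduce: Simplified data processing on large clusters," *Proc. OSDI*, 2004.

[2] S. Li, M. A. Maddah-Ali, Q. Yu and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," *IEEE Trans. Inf. Theory*, vol. 64, no. 1, 2018.

[3] N. Shakya, F. Li and J. Chen, "Distributed computing with heterogeneous communication constraints: The worst-case computation load and proof by contradiction," arXiv:1802.00413.

[4] M. Kiamari, C. Wang and A. S. Avestimehr, "On heterogeneous coded distributed computing," arXiv:1709.00196.

[5] A. M. Ibrahim, A. A. Zewail and A. Yener, "Device-to-device coded caching with distinct cache sizes," arXiv:1903.08142.

[6] Y. Wang and Y. Wu, "Coded distributed computing with pre-set assignments of data and output functions," arXiv:2201.06300.

[7] F. Xu and M. Tao, "Heterogeneous coded distributed computing: Joint design of file allocation and function assignment," arXiv:1908.06715.

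[8] N. Woolsey, R.-R. Chen and M. Ji, "A new combinatorial coded design for heterogeneous distributed computing," arXiv:2007.11116.

[9] A. Tebbi and C. W. Sung, "Coded caching in partially cooperative D2D communication networks," arXiv:1709.06281.

[10] Rashid Ummer N. T., K. K. K. Namboodiri and B. S. Rajan, "A novel coded caching scheme for partially cooperative device-to-device networks," arXiv:2509.02532.

[11] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[12] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, vol. 23, no. 4, 2015.

[13] M. Ji, G. Caire and A. F. Molisch, "Fundamental limits of caching in wireless D2D networks," *IEEE Trans. Inf. Theory*, vol. 62, no. 2, 2016.

[14] Ç. Yapar, K. Wan, R. F. Schaefer and G. Caire, "On the optimality of D2D coded caching with uncoded cache placement and one-shot delivery," *IEEE Trans. Commun.*, vol. 67, no. 12, 2019.
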